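\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\gs}{\texttt{Graph-Sample}}
\newcommand{\sco}{\texttt{Sample-Core}}

\title{Sampling Restricted Gaussians on Graphs in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite densities $\propto\exp(-f(x)-g(x))$ in which $f$ is a quadratic given by a graph, and $g$ is convex and separable. The basic example is a Gaussian free field restricted to the positive orthant. If the precision matrix is diagonally dominant with nonpositive off-diagonal entries and has $m$ nonzeros, we sample to inverse polynomial total variation distance in time $m^{1+o(1)}$, for polynomially bounded data. We need no warm start and no assumption on the graph. Besides orthants and boxes, $g$ may contain convex polynomial, exponential and logistic terms. Guarantees for earlier composite samplers grow polynomially with the condition number, which is already linear in the dimension on a square grid. Our algorithm implements a restricted Gaussian oracle by a recursive call on a smaller graph. Its analysis rests on a structural result: integrating out a tree of constrained variables yields a potential which is close to a low-degree polynomial wherever it is close to affine.
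\end{abstract}

\section{Introduction}

Shen, Tian and Lee \cite{STL20} studied sampling from distributions on $\R^d$ with density
\begin{equation}\label{eq:target}
\frac{d\pi}{dx}(x)\propto\exp\left(-f(x)-g(x)\right),
\end{equation}
where $f$ has condition number $\kappa$ and $g$ is convex. They access $g$ through a \emph{restricted Gaussian oracle}, which samples from $e^{-g}$ times a spherical Gaussian. Their main example is a correlated Gaussian restricted to an orthant. Their motivation comes from optimization, where adding a simple convex term rarely makes a problem much harder.

For one important class of quadratics, the best algorithms have no polynomial dependence on $\kappa$ at all. Call a symmetric positive definite matrix \emph{SDDM} if its off-diagonal entries are nonpositive and its row sums are nonnegative. These are the precision matrices of Gaussian free fields on weighted graphs, and they are common priors in spatial statistics. Consider
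\begin{equation}\label{eq:fg}
f(x)=\tfrac12x^\top\Q x-\langle b,x\rangle,\qquad g(x)=\sum_{i=1}^d g_i(x_i),\qquad \Q\text{ SDDM with }m\text{ nonzeros}.
\end{equation}
In time nearly linear in $m$, one can minimize $f$ \cite{ST14}, sample from $e^{-f}$ \cite{CCLPT15}, and minimize $f$ over an orthant \cite{CPW21}. We address the remaining task, which is to sample under the restriction.

\subsection{Our contribution}

We handle the following composite terms. The indicator of a set is $0$ on it and $\infty$ elsewhere.

\begin{definition}[Admissible potential]
Let $I$ be a closed interval of length at least $1/U$ whose finite endpoints lie in $[-U,U]$. A function is \emph{$U$-admissible} if it is the indicator of $I$, or if $I$ is bounded and it is the indicator of $I$ plus a function $h$ of the following form. The function $h$ is $U$-Lipschitz on $I$, and is a sum of $O(1)$ terms, each a convex polynomial of degree $O(1)$, an exponential $e^{\alpha x+\beta}$, or a logistic loss $\log(1+e^{\alpha x+\beta})$.
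\end{definition}

\begin{theorem}\label{thm:main}
Let $\pi$ be given by \eqref{eq:target} and \eqref{eq:fg}. Suppose every $g_i$ is $U$-admissible, $\norm{b}_\infty\le U$, and the nonzero off-diagonal entries and row sums of $\Q$ have magnitude in $[1/U,U]$. For $\eps\in(0,1)$, let $\lambda=2+\log(mU/\eps)$. There is an algorithm which samples from $\pi$ within total variation distance $\eps$ in time
\[
m\cdot\exp\left(O\left(\sqrt{\log m\,\log\lambda}\right)\right)\cdot\lambda^{O(1)}.
\]
In particular, the time is $m^{1+o(1)}$ whenever $\log(U/\eps)=m^{o(1)}$.
\end{theorem}

Time counts real arithmetic operations, evaluations of $\exp$ and $\log$, and draws of uniform or Gaussian variables. Up to the factor $m^{o(1)}$, Theorem~\ref{thm:main} matches the size of the input. It covers the free field above a hard wall or an arbitrary obstacle, convex quartic lattice fields, and graph-structured Gaussian priors with Bernoulli or Poisson observations (the last two families on bounded boxes).

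As an illustration, take the free field on a $\sqrt d\times\sqrt d$ grid, conditioned to be nonnegative. Here $m$ and $\kappa$ are both $\Theta(d)$. Up to logarithms, the time bound of \cite{STL20} is $d^4$, that of \cite{LC26} is $d^{5/2}$, and that of Gibbs sampling \cite{ALZ24} is $d^2$. A method making $\sqrt\kappa$ passes over the matrix takes $d^{3/2}$. Theorem~\ref{thm:main} gives $d^{1+o(1)}$.

The result has limits. It uses the graph structure of $\Q$, and it does not cover all convex $g_i$. In particular, our structural results exclude weak kinks such as $\alpha|x|$ with $\alpha$ small. We have not optimized the subpolynomial factor, and we make no claim about practical performance.

\subsection{Technical overview}

\textbf{The oracle call as a smaller instance.} Suppose a matrix $\Q_H$ approximates $\Q$ within a factor $k$. Alternating sampling with a Gaussian auxiliary variable reduces our problem to about $k$ calls to a restricted Gaussian oracle with precision $\Q_H$. Since $f$ is quadratic, this count is only logarithmic in the dimension. Following \cite{CPW21}, we take $H$ to be a forest attached to a core graph with about $m/k$ edges. Integrating out the forest leaves a problem of the same form on the core, with a new convex potential at each vertex. About $k$ recursive calls on graphs about $k$ times smaller would give an almost-linear runtime.

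\textbf{The obstacle.} The graph shrinks, but the description of the potentials does not. A potential deep in the recursion depends on every constraint which was integrated into it, and it changes from call to call. It must therefore be compressed. In optimization a constant-factor approximation is enough, because errors can be removed by iterative refinement. A sampler needs additive error $1/\poly(m)$ over the whole range in which a coordinate fluctuates. For a general convex function, this takes polynomially many parameters.

\textbf{Flat potentials are polynomials.} We call a convex function \emph{regular} if, deep inside any interval on which it is nearly affine, it is extremely close to a polynomial of polylogarithmic degree. Hard walls have this property. We show that it survives integrating out a tree, with a polylogarithmic loss which does not depend on the size of the tree. The idea is that if the potential at the root is nearly affine, then the forces exerted by all the descendants vary little in total. An expansion in these forces then converges for complex arguments. Consequently, a regular potential has a short description on the \emph{window} where its coordinate typically lies.

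\textbf{Locating the windows.} From a cold start the windows are unknown. Given a guess for them, we keep each potential on its window and replace it by a few chords outside. We sample from this surrogate and center the windows at the sample. The Pr\'ekopa--Leindler inequality and an entropy estimate show that each round contracts $\log(1/\pi(\text{product of windows}))$ by a factor $3/4$ in expectation.

\subsection{Related work}

Composite sampling with a restricted Gaussian oracle was studied in \cite{MFWB22,STL20}. The iteration count $\tilde O(\kappa^2d)$ of \cite{STL20} was improved to $\tilde O(\kappa d)$ in \cite{LST21} and to $\tilde O(\kappa\sqrt d)$ in \cite{LC26}. These results allow much more general $f$ and $g$ than ours. For separable $g$, the Gibbs sampler needs $\tilde O(\kappa)$ sweeps \cite{ALZ24}, and an accelerated variant is studied in \cite{AG27}. Our outer loop is the proximal sampler of \cite{LST21,CCSW22} in a non-Euclidean norm. Equivalently, it is a Hubbard--Stratonovich auxiliary variable method, as in \cite{MCBP18}.

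Recursion over coarser graphs was proposed for lattice fields by Goodman and Sokal \cite{GS89} under the name multigrid Monte Carlo. The convergence theory we know for it concerns unrestricted Gaussians. To our knowledge, no almost-linear bound has appeared for the free field above a wall, even on the square grid.

The closest work is the optimization algorithm of Chen, Peng and Wang \cite{CPW21}, which builds on recursive Laplacian solvers \cite{ST14} and on the $j$-trees of Madry \cite{Mad10}. We take from it the overall plan: precondition by a forest with a core, eliminate the forest, and compress the resulting univariate functions by comparing them with their dilations. Our preconditioner is a variant of theirs with small, shallow trees, built from the decompositions of Bartal \cite{Bar96}. The new ingredients are the regularity theory and the analysis of the window iteration.

\subsection{Roadmap}

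Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:alg} gives the algorithm and derives Theorem~\ref{thm:main} from five propositions. Appendix~\ref{app:deferred} proves the reductions, Appendix~\ref{app:structural} the structural results, and Appendix~\ref{app:numerical} the numerical subroutines.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Increasing $\lambda$ by a constant, we assume it is a sufficiently large integer. Set
\[
N=e^{\lambda^4},\qquad\Lambda=\lambda^6 .
\]
A quantity is \emph{moderate} if its magnitude is $e^{O(\lambda^3)}$. All implied constants are absolute. We write $\norm{x}_{\mathbf A}^2=x^\top\mathbf Ax$.

\paragraph{Graphs.} Our graphs are connected and weighted, and have a \emph{ground} vertex $o$ whose coordinate is fixed to $x_o=0$. We write $\En_G(x)=\sum_{uv\in G}w_{uv}(x_u-x_v)^2=x^\top\Q_Gx$. Every SDDM matrix has this form, with its row sums as the weights of the edges to $o$. For convex potentials $\phi=(\phi_v)$, let
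\[
\frac{d\pi_{G,\phi}}{dx}(x)\propto\exp\Big(-\tfrac12\En_G(x)-\sum_{v\ne o}\phi_v(x_v)\Big).
\]
If $G$ has at most $m$ edges, with weights in $[1/W,W]$, the eigenvalues of $\Q_G$ lie in $[1/(m^2W),2mW]$. If also the potentials are $L$-Lipschitz with $L\ge1$, then the mode of $\pi_{G,\phi}$ has norm at most $L\poly(mW\lambda)$. By concentration, so does a sample, except with probability $e^{-\Lambda}$.

\paragraph{Functions.} For convex $\phi$ and $I=[c-r,c+r]$, define
\begin{equation}\label{eq:gap}
\gap_\phi(I)=\frac{\phi(c-r)+\phi(c+r)}2-\phi(c)=\frac12\int_I\dist(x,\partial I)\,d\phi'(x).
\end{equation}
The gap is additive in $\phi$, monotone in $I$, and at most $Lr$ if $\phi$ is $L$-Lipschitz. The chord $\ell$ of $\phi$ over $I$ makes $\ell-\phi$ concave, so for $x\in I$,
\begin{equation}\label{eq:chord}
\frac{2\dist(x,\partial I)}{|I|}\gap_\phi(I)\le\ell(x)-\phi(x)\le2\gap_\phi(I).
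\end{equation}

\begin{definition}[Regularity]\label{def:regular}
A convex $\phi:\R\to\R$ is \emph{$(A,\delta)$-regular}, for $A\ge1$, if the following holds. For every $I=[c-r,c+r]$ with $r\le N$ and $\gap_\phi(I)\le1$, some real polynomial of degree at most $\Lambda$ is within $\delta$ of $\phi$ on $[c-r/A,c+r/A]$.
\end{definition}

Adding an affine function does not affect regularity. A sum of regular functions is regular, and the errors add.

\paragraph{Instances.} An \emph{instance} with parameters $(W,L,A,\delta,R)$ is a pair $(G,\phi)$ with the following properties. The graph has at most $m$ edges, with weights in $[1/W,W]$. Each $\phi_v$ is convex, $L$-Lipschitz and $(A,\delta)$-regular, and can be evaluated on $[-R,R]$ to error $\delta$ in time $\poly(\lambda)$. We always require
\begin{equation}\label{eq:invariant}
W\le e^{O(\lambda^2)},\qquad 1\le L\le e^{O(\lambda^3)},\qquad e^{-\Lambda}\le\delta\le e^{-\Lambda/2},\qquad N^{1/3}\le R\le N^{1/2}.
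\end{equation}
Section~\ref{ssec:together} verifies these bounds throughout the recursion. Given an instance, a quantity is \emph{negligible} if its magnitude is at most $N^{O(1)}\delta$. Negligible quantities are far smaller than $1/N$.

\section{Algorithm}\label{sec:alg}

After converting the input to an instance (Section~\ref{ssec:soften}), the algorithm has three stages.
\begin{enumerate}
\item $\gs$ reduces sampling on $G$ to sampling on a forest attached to a small core (Section~\ref{ssec:precon}).
\item The forest is integrated out, which leaves one potential for each core vertex (Section~\ref{ssec:forest}).
\item $\sco$ compresses these potentials and calls $\gs$ on the core (Section~\ref{ssec:core}).
\end{enumerate}
The parameter $k$, with $2\le k\le e^{O(\lambda)}$, is chosen in Section~\ref{ssec:together}.

\begin{algorithm}[ht]
\caption{$\gs(G,\phi)$}
\begin{algorithmic}[1]
\State Compute $H=F\cup K$, the core $S$ and the factor $\kappa_H$ of Proposition~\ref{prop:precon}
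\State $\M\gets\Q_H-\Q_G$, \ $x\gets0$
\For{$\lceil2\kappa_H\Lambda\rceil$ iterations}
\State Draw $y\sim\Nor(\M x,\M)$, and let $\phi^y_v(z)=\phi_v(z)-y_vz$
\State For $r\in S\setminus\{o\}$, let $\Phi_r$ be the potential \eqref{eq:Phi} of the tree of $F$ at $r$, with potentials $\phi^y$
\State If $S\ne\{o\}$, set $x_S\gets\sco(K,\Phi)$
\State Sample each tree of $F$ conditionally on its root
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\sco(K,\Phi)$}
\begin{algorithmic}[1]
\State $c\gets0$
\For{$10\Lambda$ iterations}
\State For each $v\neq o$, compute a window $I_v$ at $c_v$, and tabulate the surrogate $\tilde\Phi_v$ of \eqref{eq:surrogate}
\State $c\gets\gs(K,\tilde\Phi)$
\EndFor
\State \Return $c$
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to regular potentials}\label{ssec:soften}

We first replace hard walls by steep Lipschitz ones.

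\begin{proposition}\label{prop:soften}
In the setting of Theorem~\ref{thm:main}, one can construct in time $m\poly(\lambda)$ an instance with $\norm{\pi_{G,\phi}-\pi}_{\mathrm{TV}}\le\eps/2$. Its parameters are $W,L\le e^{O(\lambda)}$, $A=\Lambda^6$, $\delta=O(e^{-\Lambda})$ and $R=\sqrt N$.
\end{proposition}

\subsection{Reduction to a forest and a core}\label{ssec:precon}

\begin{proposition}\label{prop:precon}
There is an absolute constant $C$ with the following property. Given the graph $G$ of an instance, with $m'$ edges, one can compute a graph $H=F\cup K$ on the same vertices and a vertex set $S\ni o$, in time $m'\poly(\lambda)$ and with failure probability $O(1/N)$, such that:
\begin{enumerate}
\item $F$ is a spanning forest whose set of roots is $S$. Each tree has at most $k$ vertices and depth $O(\lambda^2)$.
\item $K$ is a connected graph on $S$ with at most $m'\lambda^C/k$ edges.
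\item $2\Q_G\preceq\Q_H\preceq\kappa_H\Q_G$ with $\kappa_H=k\lambda^C$.
\item The weights of $H$ and their inverses are at most $We^{O(\lambda)}$.
\end{enumerate}
\end{proposition}

Lines 5--7 of $\gs$ are designed to sample from $\pi_{H,\phi^y}$. That is, they implement a restricted Gaussian oracle with precision $\Q_H$.

\begin{proposition}\label{prop:gibbs}
If Lines 5--7 of $\gs$ sample exactly from $\pi_{H,\phi^y}$, then the output is within total variation $O(1/N)$ of $\pi_{G,\phi}$. Except with probability $1/N$, every $y$ has norm at most $Le^{O(\lambda^2)}$. Line 4 can be implemented in time $m'\poly(\lambda)$, at a cost of $O(1/N)$ in total variation.
\end{proposition}

\subsection{Eliminating the forest}\label{ssec:forest}

Let $\tau$ be a weighted tree with root $r$ and potentials $\phi_u$. Let $\eta$ be the Gaussian vector with $\eta_r=0$ and density $\propto e^{-\En_\tau(\eta)/2}$. Integrating out the non-root vertices produces the potential
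\begin{equation}\label{eq:Phi}
\Phi_r(x)=-\log\E\exp\Big(-\sum_{u\in\tau}\phi_u(x+\eta_u)\Big).
\end{equation}
Thus the marginal of $\pi_{H,\phi^y}$ on $S$ is $\pi_{K,\Phi}$, and the trees are independent given their roots. The next proposition contains our main structural result.

\begin{proposition}\label{prop:forest}
Let $\tau$ be a tree of $F$, carrying the potentials of an instance plus linear terms with moderate coefficients. Then $\Phi_r$ is convex, its Lipschitz constant is at most the sum of those in $\tau$, and it is $(A\Lambda^2,\delta')$-regular with $\delta'$ negligible.

For $|x|\le R/2$, one can evaluate $\Phi_r(x)$ to negligible error, and sample the tree given $x_r=x$ to negligible total variation. This takes time $\poly(k,A,\lambda)$ and fails with probability $O(1/N)$.
\end{proposition}

\subsection{Implementing $\sco$}\label{ssec:core}

Let $\Phi$ be a core potential, and let $L'\ge1$ be a moderate bound on the Lipschitz constants of all core potentials. Set $R'=R/20$ and $B=32\Lambda^2$.

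A \emph{window} at $c$ is an interval $I=[a_-,a_+]\subseteq[-R',R']$ containing $c$, chosen as follows. We require $\gap_\Phi([c,a_+])\le B+2$, and that either this gap exceeds $B$ or $a_+=R'$. The condition on $a_-$ is symmetric. For $t\ge1$, let $p(x)$ be the point of $I$ nearest to $x$, and define the dilation
\[
\Phi^{I,t}(x)=\Big(1-\frac1t\Big)\Phi\big(p(x)\big)+\frac1t\,\Phi\big(p(x)+t(x-p(x))\big).
\]
For each $z=2^i/L'\le2R'$ with $i\ge0$, take the chords of $\Phi^{I,2}$ over $[a_++z,a_++2z]$ and over $[a_--2z,a_--z]$. Call these affine functions $\ell_1,\ell_2,\dots$. There are at most $\Lambda$ of them. The \emph{surrogate} is
\begin{equation}\label{eq:surrogate}
\tilde\Phi=\log\Big(e^{\Phi}+\sum_je^{\ell_j-\Lambda}\Big).
\end{equation}

\begin{proposition}\label{prop:core}
Line 3 of $\sco$ takes time $\poly(k,A,\lambda)$ per vertex. If the evaluations of Proposition~\ref{prop:forest} succeed, it produces an instance $(K,\tilde\Phi)$ with parameters $(We^{O(\lambda)},L',A\Lambda^5,N^{O(1)}\delta,R')$. If moreover Line 4 samples exactly, then the output of $\sco$ is within negligible total variation of $\pi_{K,\Phi}$.
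\end{proposition}

\subsection{Putting it all together: Proof of Theorem~\ref{thm:main}}\label{ssec:together}

Run $\gs$ on the instance of Proposition~\ref{prop:soften}, with $k=\lceil\lambda^C\exp(\sqrt{\log m\log\lambda})\rceil$. At recursion depth $j$, graphs have at most $m(\lambda^C/k)^j$ edges. A core with no edges causes no recursive call. So all depths satisfy $j\le j_{\max}=\sqrt{\log m/\log\lambda}<\lambda$.

We check \eqref{eq:invariant}. Each level multiplies $W$ by $e^{O(\lambda)}$, so $W\le e^{O(\lambda^2)}$ throughout. Given this, each level multiplies $L$ by $e^{O(\lambda^2)}$, by Propositions~\ref{prop:gibbs} and~\ref{prop:forest}. So $L$ stays moderate. At depth $j$ we have $\delta\le N^{O(j+1)}e^{-\Lambda}\le e^{-\Lambda/2}$, $R=20^{-j}\sqrt N\ge N^{1/3}$ and $A=\lambda^{O(j+1)}$.

A call on $m'$ edges makes $k\poly(\lambda)$ recursive calls and does $m'\poly(k,A,\lambda)$ other work. The total work at depth $j$ is therefore
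\[
(k\poly(\lambda))^j\cdot m(\lambda^C/k)^j\cdot\poly(k,\lambda^{j+1})=m\poly(k)\,\lambda^{O(j+1)}.
\]
Summing over $j\le j_{\max}$ gives the stated time, which is $e^{O(\lambda)}$. We stop with an arbitrary output if this budget is exceeded.

For correctness, couple each subroutine with its exact version, starting from the deepest calls. The errors add. By Propositions~\ref{prop:precon}--\ref{prop:core}, each of the $e^{O(\lambda)}$ subroutine calls contributes $O(1/N)$. The total is less than $\eps/2$, and Proposition~\ref{prop:soften} accounts for the rest. \qed

\appendix

\section{Deferred proofs from Section~\ref{sec:alg}}\label{app:deferred}

\subsection{Technical facts}

\begin{fact}[Logconcavity]\label{fact:lc}
\begin{enumerate}
\item (Pr\'ekopa--Leindler.) If nonnegative measurable functions satisfy $h((1-t)x+ty)\ge h_0(x)^{1-t}h_1(y)^t$ for all $x,y$, then $\int h\ge(\int h_0)^{1-t}(\int h_1)^t$. In particular, marginals of logconcave functions are logconcave.
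\item Let $\nu$ be $1$-strongly logconcave in the norm $\norm\cdot_{\mathbf A}$. A $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The tilts of $\nu$ by $e^{\langle y,\cdot\rangle}$ and $e^{\langle y',\cdot\rangle}$ are within total variation $\norm{y-y'}_{\mathbf A^{-1}}$. They can be coupled so that $\norm{x-x'}_{\mathbf A}\le\norm{y-y'}_{\mathbf A^{-1}}$ almost surely, by running both Langevin diffusions with the same noise.
\item (\cite{LV07}.) If $p$ is a logconcave density on $\R$ and $X\sim p$, then $\Pr[p(X)\le t\max p]\le t$.
\end{enumerate}
\end{fact}

\begin{fact}[Bernstein and Cauchy estimates]\label{fact:poly}
\begin{enumerate}
\item A polynomial of degree at most $\Lambda$ which is bounded by $M$ on $[-s,s]$ is bounded by $eM$ on the complex disc $|z|\le s/\Lambda$.
\item A function which is holomorphic and bounded by $M$ on $|z|\le s$ is within $Me^{-\Lambda}$ of its degree-$\Lambda$ Taylor polynomial on $|z|\le s/3$.
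\end{enumerate}
\end{fact}

\begin{fact}[Graph primitives]\label{fact:graph}
Consider a graph with $n$ vertices, $m'\le e^{O(\lambda)}$ edges, and weights in $[1/N,N]$. Each of the following takes time $m'\poly(\lambda)$, with failure probability at most $N^{-2}$.
\begin{enumerate}
\item (\cite{Bar96,MPVX15}.) Give each edge $e$ the length $1/w_e$. For $\Delta>0$, sample a partition into clusters, each with a spanning tree of diameter at most $\Delta$, which cuts each edge $e$ with probability $O(\lambda)/(w_e\Delta)$.
\item (\cite{SS11}.) Compute a graph with $n\poly(\lambda)$ edges whose energy is within a factor $2$ of the original on every vector.
\item (\cite{ST14}.) Solve a linear system in the graph's matrix to relative error $e^{-2\Lambda}$.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{LSV18}]\label{fact:opt}
Consider an $N^{O(1)}$-Lipschitz convex function on a cube in $\R^k$ of side $N^{\pm O(1)}$, which can be evaluated to error $N^{-C'}$ for a sufficiently large constant $C'$. A point whose value is within $1$ of the minimum can be found with $\poly(k,\lambda)$ evaluations and operations, with failure probability at most $N^{-2}$.
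\end{fact}

\subsection{Proof of Proposition~\ref{prop:soften}}

The support of $\pi$ contains a point of $[-U,U]^d$. By strong convexity the mode has norm $\poly(mU)$. So truncating unbounded intervals at $\pm\poly(mU\lambda)$ costs at most $\eps/4$ in total variation. Now each $g_i$ is the indicator of a bounded interval $[\alpha_i,\beta_i]$ plus a function $h_i$. Normalize $h_i(\alpha_i)=0$, and extend $h_i$ by its tangent lines outside the interval.

Let $V_0=f+\sum_ih_i$. Choose $P=e^{O(\lambda)}$ with $P\ge U$ which bounds every $|h_i|$ and every partial derivative of $V_0$ on the box. Under $\pi$, the conditional density of any coordinate given the others is then at most $3P$. Set $\sigma=\eps/(100dP)$, $s=4(P+\Lambda)/\sigma$, and
\[
\tilde h_i(x)=\log\left(e^{h_i(x)}+e^{s(x-\beta_i+\sigma)}+e^{s(\alpha_i+\sigma-x)}\right),\qquad\phi_i(x)=\tilde h_i(x)-b_ix .
\]
The difference $\tilde h_i-h_i$ is nonnegative. It is at most $e^{-\Lambda}$ on $[\alpha_i+2\sigma,\beta_i-2\sigma]$, and at least $4\Lambda+sz/2$ at distance $z\ge0$ outside $(\alpha_i,\beta_i)$.

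The points within $2\sigma$ of the boundary of the box have $\pi$-measure at most $12dP\sigma\le\eps/8$. By convexity, moving from the box to a point at distances $z_i$ outside it lowers $V_0$ by at most $P\sum_iz_i$. Integrating one coordinate at a time, the new unnormalized mass outside the box is at most $e^{-\Lambda}(1+24P/s)^d\le2e^{-\Lambda}$ times the old total mass. Hence replacing $g_i$ by $\tilde h_i$ costs at most $\eps/4$.

It remains to check regularity. Polynomials of degree $O(1)$ are regular. For $e^x$, the gap on $[c-r,c+r]$ is $e^c(\cosh r-1)$. If this is at most $1$, then $|e^{c+z}-e^c(1+z)|\le2$ for complex $|z|\le r$. So exponentials are $(3,2e^{-\Lambda})$-regular by Fact~\ref{fact:poly}. Logistic losses are $(\Lambda^3,O(e^{-\Lambda}))$-regular by Lemma~\ref{lem:softmax} below. Thus $h_i$ satisfies Definition~\ref{def:regular} for subintervals of $[\alpha_i,\beta_i]$, and elsewhere $h_i<\tilde h_i-3\Lambda$. A second application of Lemma~\ref{lem:softmax} shows that $\tilde h_i$ is $(\Lambda^6,O(e^{-\Lambda}))$-regular. \qed

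\subsection{Proof of Proposition~\ref{prop:precon}}

\textbf{A hierarchy of clusters.} Let $\Delta_j=2^j/(2W)$, and choose $D=O(\lambda^2)$ with $\Delta_D\ge m'W$. Let the partition $\mathcal P_D$ have a single cluster. For $j=D-1,\dots,0$, obtain $\mathcal P_j$ by applying Fact~\ref{fact:graph}(1) with diameter $\Delta_j$ inside each cluster of $\mathcal P_{j+1}$. Then $\mathcal P_0$ consists of singletons.

For $X\in\mathcal P_j$ with $j<D$, let $\omega_X$ be the total weight of the edges leaving $X$, and define its \emph{load} as $|X|+\Delta_{j+1}\omega_X$. The partition $\mathcal P_j$ cuts $e$ with probability $\sum_{i\ge j}O(\lambda)/(w_e\Delta_i)=O(\lambda)/(w_e\Delta_j)$. So the total load $\mathcal L$ over all levels has expectation $O(D\lambda m')$. Taking the best of $\poly(\lambda)$ trials, we may assume $\mathcal L=O(D\lambda m')$.

\textbf{The forest.} We process the clusters from the bottom up. Each becomes either \emph{frozen}, or \emph{active} with a representative vertex. Singletons are active. Consider a cluster $Y\in\mathcal P_{j+1}$.
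\begin{itemize}
\item If all its children are active and their total load is at most $k$, they form one group, and $Y$ is active.
\item Otherwise $Y$ is frozen. Order the representatives of its active children along an Euler tour of the spanning tree of $Y$. Cut this list greedily into consecutive groups, each of which is a single child or has total load at most $k$.
\end{itemize}
In each group, choose one representative as the leader, choosing $o$ if it is present. Attach the representative of every other child $X$ in the group to the leader, by an edge of weight $\omega_X$. If $Y$ is active, the leader becomes its representative. If $Y$ is frozen, its leaders are added to $S$. Finally, add $o$ to $S$, and call the resulting forest $F_0$.

By induction, when the representative of $X$ is attached, the subtree below it is exactly $X$. Each tree has at most $k$ vertices and depth at most $D$.

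A frozen cluster with no frozen child has children of total load greater than $k$. Every frozen cluster contains such a cluster, so there are at most $D\mathcal L/k$ frozen clusters. A frozen cluster whose active children have total load $l$ produces at most $1+2l/k$ groups. Therefore $|S|-1\le(D+2)\mathcal L/k$.

\textbf{Energies.} Two representatives in a group are joined by a tree path of length at most $\Delta_{j+1}$, which uses only edges of that group's segment of the tour. By Cauchy--Schwarz, the edges of $F_0$ created by the group have energy at most $\sum_X\omega_X\Delta_{j+1}\le k$ times the energy of the segment. Each edge of $G$ lies in at most two segments per level. Thus $\En_{F_0}\le2kD\,\En_G$.

For each edge $uv$ of $G$ which joins different trees, put an edge of weight $w_{uv}$ between their roots. Call this graph $K_0$. Route each edge of $G$ through $F_0$, using its edge of $K_0$ if it has one. Every route has at most $2D+1$ edges. The forest edge of weight $\omega_X$ is used only by edges leaving $X$, whose total weight is $\omega_X$. By Cauchy--Schwarz along the routes,
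\[
\En_G\le(2D+1)(\En_{F_0}+\En_{K_0}),\qquad\En_{K_0}\le(2D+1)(\En_G+\En_{F_0}).
\]
Sparsify $K_0$ by Fact~\ref{fact:graph}(2). The resulting weights are at most $2m'W$, since weighted degrees are preserved within a factor $2$. Raise any weight below $e^{-C''\lambda}/W$ to that value. For a large constant $C''$, this at most doubles the energy, by the eigenvalue bound of Section~\ref{sec:prelims}. Multiplying this graph and $F_0$ by $4(2D+1)$ gives $K$ and $F$, with $2\Q_G\preceq\Q_H\preceq O(kD^3)\Q_G$. \qed

\subsection{Proof of Proposition~\ref{prop:gibbs}}

Let $x\sim\pi_{G,\phi}$ and $y\sim\Nor(\M x,\M)$. Given $y$, the density of $x$ is multiplied by $\exp(\langle y,x\rangle-\frac12x^\top\M x)$, so $x\mid y\sim\pi_{H,\phi^y}$. Each iteration therefore preserves $\pi_{G,\phi}$.

Run a stationary copy $x'$ with the same Gaussian noise, so that $y-y'=\M(x-x')$. By Fact~\ref{fact:lc}(2), the next iterates can be coupled with
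\[
\norm{x_+-x'_+}_{\Q_H}\le\norm{\M(x-x')}_{\Q_H^{-1}}\le(1-1/\kappa_H)\norm{x-x'}_{\Q_H}.
\]
The stationary iterates have norm at most $Le^{O(\lambda^2)}$, except with negligible probability. The display gives a bound of the same form for all $x$, and hence for all $y$. It also shows that $\norm{y-y'}_{\Q_H^{-1}}\le e^{-\Lambda}$ in the last iteration. Fact~\ref{fact:lc}(2) then gives the total variation bound.

To implement Line 4, draw $\zeta\sim\Nor(0,\Q_H)$ using one Gaussian variable per edge. The vector $(\mathbf I-\Q_G\Q_H^{-1})^{1/2}\zeta$ has covariance $\M$. Since $2\Q_G\preceq\Q_H$, the power series of the square root converges geometrically. So $O(\Lambda)$ terms, applied with Fact~\ref{fact:graph}(3), give $y$ to negligible error. By Fact~\ref{fact:lc}(2), this changes $\pi_{H,\phi^y}$ negligibly. \qed

\subsection{Proof of Proposition~\ref{prop:core}}

We first show that the surrogate is cheap to evaluate and not too large.

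\begin{lemma}\label{lem:surrogate}
The surrogate $\tilde\Phi$ is convex, $L'$-Lipschitz, and $(A\Lambda^5,N^{O(1)}\delta)$-regular. After $\poly(A,\lambda)$ evaluations of $\Phi$ and other operations, it can be evaluated on $[-R',R']$ to negligible error in time $\poly(\lambda)$. Moreover $\tilde\Phi\ge\Phi$, and for all $u\in I$ and $v\in\R$,
\begin{equation}\label{eq:mid}
\tilde\Phi\big(\tfrac34u+\tfrac14v\big)\le\tfrac34\Phi(u)+\tfrac14\Phi(v)+\Lambda e^{-\Lambda}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $\Phi^{I,t}$ is $\Phi'(p(x)+t(x-p(x)))$. So $\Phi^{I,t}$ is convex, $L'$-Lipschitz and nondecreasing in $t$, and $\Phi^{I,1}=\Phi$. The first sentence now follows from Proposition~\ref{prop:forest} and Lemma~\ref{lem:softmax}. The bound $\tilde\Phi\ge\Phi$ is immediate. For the rest we consider the right side of $I$, since the left is symmetric.

\emph{Evaluation.} Gaps are monotone and Lipschitz in the endpoints, so the window can be found by bisection. Observe that
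\[
\Phi^{I,2}(a_++z)-\Phi(a_++z)=\gap_\Phi([a_+,a_++2z]).
\]
By bisection, find $z^*\le R'-a_+$ at which this quantity is at most $2\Lambda+2$, and either it is at least $2\Lambda$ or $a_++z^*=R'$. Every point of $(a_++z^*,R']$ is more than $1/L'$ from $a_+$, so it lies under one of the chords. There $\ell_j-\Lambda\ge\Phi^{I,2}-\Lambda\ge\Phi+\Lambda$, and the term $e^\Phi$ in \eqref{eq:surrogate} can be dropped with error $e^{-\Lambda}$. On $[c,a_+]$ and on $[a_+,a_++z^*]$ the gap of $\Phi$ is at most $B+2$, so we tabulate $\Phi$ there by Lemma~\ref{lem:table}. Computing the chords from approximate values adds negligible error on $[-R',R']$. All evaluations of $\Phi$ are at points of magnitude at most $9R'\le R/2$.

\emph{The inequality.} Let $\psi(z)=\Phi^{I,2}(a_++z)-\Phi(a_+)$, so that $\psi(z)/z$ is nondecreasing. At a point $z\in[z_0,2z_0]$, the chord of $\psi$ over this interval is at most
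\[
\frac z{2z_0}\psi(2z_0)\le\frac12\psi(2z)=\Phi^{I,4}(a_++z)-\Phi(a_+).
\]
Outside its own interval, a chord lies below $\Phi^{I,2}$. Hence $\ell_j\le\Phi^{I,4}$ everywhere, and $\tilde\Phi\le\Phi^{I,4}+\Lambda e^{-\Lambda}$.

Let $x=\frac34u+\frac14v$. If $x\in I$, then \eqref{eq:mid} follows from convexity of $\Phi$. If $x>a_+$, then $\Phi^{I,4}(x)=\frac34\Phi(a_+)+\frac14\Phi(v')$, where $v'=4x-3a_+$ satisfies $u\le a_+\le v'\le v$. Bounding $\Phi(a_+)$ and $\Phi(v')$ by the chord of $\Phi$ over $[u,v]$ gives \eqref{eq:mid}.
\end{proof}

Let $e^{-V}$ and $e^{-\tilde V}$ be the unnormalized densities of $\nu=\pi_{K,\Phi}$ and $\tilde\nu=\pi_{K,\tilde\Phi}$. Let $Z$ and $\tilde Z$ be their integrals. For a product of windows $\mathcal I=\prod_vI_v$, define $\Delta(\mathcal I)=-\log\nu(\mathcal I)\ge0$.

By \eqref{eq:mid} and convexity of $\En_K$, Fact~\ref{fact:lc}(1) applies with $t=\frac14$, $h_0=e^{-V}1_{\mathcal I}$, $h_1=e^{-V}$ and $h=\exp(-\tilde V+m\Lambda e^{-\Lambda})$. It gives
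\begin{equation}\label{eq:PL}
0\le\log(Z/\tilde Z)\le\tfrac34\Delta(\mathcal I)+m\Lambda e^{-\Lambda}.
\end{equation}
The next lemma shows that moving the windows to a sample retains this progress.

\begin{lemma}\label{lem:recenter}
There is an event $T$ with $\tilde\nu(T)\ge1-me^{-\Lambda}$ such that the following holds. If $c\sim\tilde\nu(\cdot\mid T)$ and $\mathcal I'$ is any product of windows at $c$, then $\E\Delta(\mathcal I')\le\log(Z/\tilde Z)+2me^{-\Lambda}$.
\end{lemma}

\begin{proof}
Let $p_v$ be the marginal density of $x_v$ under $\tilde\nu$, and let $M_v=\max p_v$. Set $T_v=\{p_v\ge e^{-\Lambda}M_v\}$ and $T=\prod_vT_v$. Fact~\ref{fact:lc}(3) gives the bound on $\tilde\nu(T)$. Logconcavity gives $1\ge M_v|T_v|(1-e^{-\Lambda})/\Lambda$, so $|T_v|\le2\Lambda/M_v$. The endpoints of $T_v$ are moderate by strong logconcavity, so $T_v\subset[-R',R']$. By Fact~\ref{fact:lc}(1), $-\log p_v$ equals $\tilde\Phi_v$ plus a convex function. Hence $\gap_{\tilde\Phi_v}(T_v)\le\Lambda$.

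Write $\rho=\tilde\nu(\cdot\mid T)$ and $r_v=\tilde\Phi_v-\Phi_v\ge0$. Call $v$ \emph{bad} if $\gap_{\Phi_v}(T_v)>B$. Over $T_v$, the chord of $\tilde\Phi_v$ lies above that of $\Phi_v$. So for bad $v$ and $x\in T_v$, \eqref{eq:chord} gives
\[
r_v(x)\ge\frac{2B\dist(x,\partial T_v)}{|T_v|}-2\Lambda .
\]
With $\rho$-probability at least $\frac12$, this distance is at least $1/(8M_v)$, and then $r_v\ge B/(8\Lambda)-2\Lambda=2\Lambda$. Thus $\E_\rho r_v\ge\Lambda$ for every bad $v$.

Partition $T$ into cells by cutting $T_v$, for each bad $v$, into at most $e^\Lambda$ intervals of length at most $1/L'$. Let $X(c)$ be the cell containing $c$. We claim $X(c)\subseteq\mathcal I'$. If $v$ is not bad, a window at $c_v\in T_v$ contains $T_v$, by monotonicity of the gap. For every $v$, it contains the points of $[-R',R']$ within $1/L'$ of $c_v$. This proves the claim.

By Jensen's inequality, each cell $X$ satisfies
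\[
\log\frac{Z\,\nu(X)}{\tilde Z}=\log\int_Xe^{\sum_vr_v}\,d\tilde\nu\ge\log\tilde\nu(T)+\log\rho(X)+\E_\rho\Big[\sum_vr_v\,\Big|\,X\Big].
\]
Average this over $X=X(c)$ with $c\sim\rho$. The middle term becomes minus the entropy of the cell, and this entropy is at most $\Lambda$ times the number of bad vertices. The last term is at least that large. So the average is at least $\log\tilde\nu(T)\ge-2me^{-\Lambda}$.
\end{proof}

Lemma~\ref{lem:surrogate} and Proposition~\ref{prop:forest} give the first two claims of Proposition~\ref{prop:core}. For the last claim, condition each sample in Line 4 on its event $T$, at negligible cost in total variation. By \eqref{eq:PL} and Lemma~\ref{lem:recenter}, successive products of windows satisfy
\[
\E\Delta(\mathcal I_{i+1})\le\tfrac34\E\Delta(\mathcal I_i)+3m\Lambda e^{-\Lambda}.
\]
The first product contains the cube of half-width $1/L'$ around $0$, so $\Delta(\mathcal I_1)\le N$. Hence $\E\log(Z/\tilde Z)$ is negligible in the last round. Since $e^{-\tilde V}\le e^{-V}$, we have $\norm{\tilde\nu-\nu}_{\mathrm{TV}}\le1-\tilde Z/Z\le\log(Z/\tilde Z)$. \qed

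\section{Structural results}\label{app:structural}

We show that regularity is preserved by the two operations of the algorithm. In both cases the loss in $A$ must be polylogarithmic, because it is incurred at every level of the recursion. A loss polynomial in $k$ would be too large.

\begin{lemma}[Soft maxima]\label{lem:softmax}
Let $\phi_1,\dots,\phi_q$ be $(A,\delta)$-regular, with $q\le2\Lambda$ and $\delta\le\frac1{100}$. Then $\phi=\log\sum_ie^{\phi_i}$ is $(A\Lambda^3,\delta+O(qe^{-\Lambda}))$-regular. It suffices that each $\phi_i$ is convex and satisfies Definition~\ref{def:regular} for intervals on which $\phi_i\ge\phi-3\Lambda$.
\end{lemma}

\begin{proof}
The function $\phi$ is convex. Take an interval on which its gap is at most $1$, and rescale it to $[-1,1]$. Subtract the chord of $\phi$ from all the functions. By \eqref{eq:chord}, we then have $-2\le\phi\le0$ and $\phi_i\le0$ on $[-1,1]$.

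If $\phi_i(0)<-2\Lambda$, convexity gives $\phi_i\le-\Lambda$ on $[-\frac12,\frac12]$. Dropping all such terms changes $\phi$ there by $O(qe^{-\Lambda})$. For each remaining $i$, convexity gives $|\phi_i(x)-\phi_i(0)|\le2\Lambda|x|$ on $[-1,1]$.

Let $s=1/(40\Lambda)$. On $[-s,s]$, each remaining $\phi_i$ has gap at most $\frac1{20}$ and is at least $\phi-3\Lambda$. So it is within $\delta$ of a polynomial $p_i$ on $[-s/A,s/A]$. By Fact~\ref{fact:poly}(1), $|p_i-\phi_i(0)|\le0.17$ on the disc of radius $s/(A\Lambda)$. On this disc $\sum_ie^{p_i}/\sum_ie^{\phi_i(0)}$ is within $0.2$ of $1$, so its logarithm is holomorphic and bounded by $1$. Fact~\ref{fact:poly}(2) gives the required polynomial on an interval of radius $1/(120A\Lambda^2)$.
\end{proof}

\begin{lemma}[Integrating out a tree]\label{lem:tree}
Let $\tau$ be a tree with at most $k$ vertices and arbitrary positive weights. Let its potentials be $N$-Lipschitz and $(A,\delta)$-regular, with $e^{-\Lambda}\le\delta\le e^{-\Lambda/2}$. Then the potential $\Phi=\Phi_r$ of \eqref{eq:Phi} is $(A\Lambda^2,N^{O(1)}\delta)$-regular.
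\end{lemma}

\begin{proof}
Convexity follows from Fact~\ref{fact:lc}(1). Take an interval as in Definition~\ref{def:regular}. Translate and rescale all coordinates so that it becomes $[-1,1]$. The potentials are now $N^2$-Lipschitz. Set
\[
s=\frac1{100A},\qquad t=\frac s{3\Lambda},\qquad\varrho=\frac{t^2}{4\Lambda}.
\]

\textbf{Step 1: cutting the tree.} The covariance $C_{uv}=\E\eta_u\eta_v$ is the resistance $\sum_e1/w_e$ of the common part of the root paths of $u$ and $v$. Subdivide edges so that every point at resistance exactly $\varrho$ from the root is a vertex. This does not change the law of $\eta$ on the original vertices.

Call the vertices at resistance $\varrho$ \emph{boundary} vertices, and those closer to the root \emph{inner} vertices. Integrate out everything below each boundary vertex. At most $2k$ vertices remain, and $0\le C_{uv}\le\varrho$ among them. Inner potentials are regular. Of the boundary potentials, we use only that they are convex and $N^3$-Lipschitz.

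\textbf{Step 2: the forces vary little in total.} Let $\nu_x$ be the law of $z=x+\eta$, reweighted by $\exp(-\sum_u\phi_u(z_u))$. Define $F_u(x)=\E_{\nu_x}\phi_u'(z_u)$ and $\mu_u(x)=\E_{\nu_x}z_u$. Differentiation and Gaussian integration by parts give
\[
\Phi'(x)=\sum_uF_u(x),\qquad\mu_u(x)=x-\sum_vC_{uv}F_v(x).
\]
Under $\nu_x$, the values form a Markov chain down the tree. Given the value $y$ of its parent, a child has density proportional to $e^{wyz}$ times a function of $z$ alone. This law is stochastically increasing in $y$. So every $F_u$ is nondecreasing.

By \eqref{eq:gap}, $\sum_u(F_u(\frac12)-F_u(-\frac12))\le4$. Writing $\mu_u=\mu_u(0)$, it follows that $\mu_u(\frac12)\ge\mu_u+\frac12-4\varrho\ge\mu_u+\frac38$. By Fact~\ref{fact:lc}(2), $z_u$ is within $\frac18$ of its mean, except with probability $2e^{-1/(128\varrho)}\le e^{-\Lambda}$. Hence, up to negligible terms, $F_u(\frac12)\ge\phi_u'(\mu_u+\frac14)$. Symmetrically, $F_u(-\frac12)\le\phi'_u(\mu_u-\frac14)$. Define
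\[
D_u(y)=\phi_u(\mu_u+y)-\phi_u(\mu_u)-F_u(0)\,y .
\]
We have shown that there are numbers $\gamma_u\ge0$ with
\begin{equation}\label{eq:forces}
\sum_u\gamma_u\le5,\qquad|D_u(y)|\le\gamma_u|y|\ \text{ for }|y|\le\tfrac14 .
\end{equation}
By convexity, $D_u(y)\ge-\gamma_u|y|$ for all $y$.

Shift $\eta$ by the vector $\mu=-CF(0)$ in \eqref{eq:Phi}. The change of density cancels the terms $F_u(0)\eta_u$. So $\Phi$ is an affine function minus $\log Y$, where
\[
Y(x)=\E\exp\Big(-\sum_uD_u(x+\eta_u)\Big).
\]

\textbf{Step 3: expanding in the boundary potentials.} Let $x$ be real, with $|x|\le\sqrt\varrho$. We have $\Pr[\norm\eta_\infty>t]\le4ke^{-2\Lambda}$. By the lower bound on $D_u$ and Cauchy--Schwarz, restricting the expectation to $\norm\eta_\infty\le t$ changes $Y(x)$ negligibly.

For inner $u$, \eqref{eq:forces} shows that $D_u$ has gap at most $1$ on $[-\frac1{100},\frac1{100}]$. So it is within $\delta$ of a polynomial $p_u$ on $[-s,s]$. We replace it by $p_u$, again with negligible error. By Fact~\ref{fact:poly}(1) and \eqref{eq:forces},
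\begin{equation}\label{eq:small}
\sum_{u\text{ inner}}\ \sup_{z\in\mathbb C,\,|z|\le3t}|p_u(z)|\le0.15,\qquad\sum_{b\text{ boundary}}\ \sup_{y\in\R,\,|y|\le3t}|D_b(y)|\le0.05 .
\end{equation}
Now expand the exponential of the boundary terms. Up to negligible error,
\begin{equation}\label{eq:series}
Y(x)=\sum_{j\ge0}\frac{(-1)^j}{j!}\sum_{b_1,\dots,b_j}\E\Big[\prod_{i=1}^jD_{b_i}(x+\eta_{b_i})\;e^{-\sum_up_u(x+\eta_u)}\;1_{\norm\eta_\infty\le t}\Big].
\end{equation}

\textbf{Step 4: extending to complex $x$.} Each term involves only $j$ boundary potentials. This lets us move its dependence on $x$ out of those potentials and into the Gaussian density.

Given $b_1,\dots,b_j$, let $\psi_u=\max_iC_{ub_i}/\varrho$, with $\psi=0$ if $j=0$. Then $\psi_r=0$, $\psi_{b_i}=1$ and $0\le\psi\le1$. The energy $\En(\psi)$ is the total resistance of the union of the $j$ root paths, divided by $\varrho^2$. So $\En(\psi)\le j/\varrho$.

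In this term, enlarge the event to $\norm{\eta+x\psi}_\infty\le2t$. On the larger event, every $|x+\eta_u|$ is at most $3t$. By \eqref{eq:small}, doing this in all terms changes \eqref{eq:series} by at most $e^{0.2}\Pr[\norm\eta_\infty>t]$, which is negligible. After the change of variables $\eta+x\psi\mapsto\eta$, the expectation becomes
\[
\E\Big[\prod_{i=1}^jD_{b_i}(\eta_{b_i})\;e^{-\sum_up_u(\eta_u+x(1-\psi_u))}\;e^{x\En(\psi,\eta)-x^2\En(\psi)/2}\;1_{\norm\eta_\infty\le2t}\Big],
\]
where $\En(\cdot,\cdot)$ is the bilinear form of the energy. This is a holomorphic function of $x$. For complex $|x|\le\sqrt\varrho$, the modulus of the third factor has expectation $\exp((\operatorname{Im}x)^2\En(\psi)/2)\le e^{j/2}$.

By \eqref{eq:small}, the terms with $j\ge1$ have total modulus at most $e^{0.15}(e^{0.05\sqrt e}-1)\le0.11$ on this disc. The term with $j=0$ is within $0.17$ of $1$. So the series defines a holomorphic function $\tilde Y$ with $|\tilde Y-1|\le0.3$, which differs negligibly from $Y$ at real points.

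Applying Fact~\ref{fact:poly}(2) to $\log\tilde Y$ gives a polynomial of degree at most $\Lambda$ which is negligibly far from $\Phi$ for $|x|\le\sqrt\varrho/3$. Finally, $\sqrt\varrho/3=1/(1800A\Lambda^{3/2})\ge1/(A\Lambda^2)$.
\end{proof}

\section{Numerical subroutines}\label{app:numerical}

\begin{lemma}[Tabulation]\label{lem:table}
Let $\phi$ be $N$-Lipschitz and $(A,\delta')$-regular, where $e^{-\Lambda}\le\delta'\le\frac18$. Let $I$ be an interval with $|I|\le N$ and $\gap_\phi(I)\le B'$, on which $\phi$ can be evaluated to error $\delta'$. With $\poly(A,B',\lambda)$ evaluations and operations, one can compute a piecewise polynomial of degree at most $\Lambda$ which is within $\Lambda\delta'$ of $\phi$ on $I$.
\end{lemma}

\begin{proof}
Bisect $I$ recursively. For a subinterval $J$, let $J^+$ be its concentric $A$-fold dilate. If $|J|\le e^{-\Lambda}/N$, stop and use a constant. If $J^+\subseteq I$ and the computed gap of $J^+$ is at most $\frac12$, stop and interpolate at $\Lambda+1$ Chebyshev nodes of $J$. In the second case regularity applies, and the Lebesgue constant of the nodes is $O(\log\Lambda)$. This gives the error bound.

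There are $O(\Lambda)$ scales. At each scale, $O(A)$ intervals have $J^+\not\subseteq I$. Any other interval which is subdivided has $\gap_\phi(J^+)\ge\frac14$. Each point lies in $O(A)$ dilates of a given scale, so by \eqref{eq:gap} these gaps sum to $O(AB')$. Hence there are $O(\Lambda A(B'+1))$ intervals in total.
\end{proof}

A table also lets us integrate and sample. Suppose an $N^{O(1)}$-Lipschitz convex function $\psi$ on an interval of length at most $N$ is negligibly far from a known piecewise polynomial. Find a near-minimizer by Fact~\ref{fact:opt}. By bisection, restrict to an interval on which $\psi\le\min\psi+2\Lambda$, and outside which $\psi\ge\min\psi+\Lambda$. By Fact~\ref{fact:lc}(3), this discards at most an $e^{-\Lambda}$ fraction of $\int e^{-\psi}$. After subtracting the minimum, replace the exponential by its Taylor polynomial of degree $O(\Lambda)$, and integrate each piece exactly. This gives $\int e^{-\psi}$ to negligible relative error. Bisection on the distribution function, followed by a uniform draw from the final short interval, samples with negligible total variation error.

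\begin{proof}[Proof of Proposition~\ref{prop:forest}]
The Lipschitz bound is immediate from \eqref{eq:Phi}. Convexity and regularity follow from Lemma~\ref{lem:tree}. The same lemma applies to the potential $\Phi_u$ of the subtree at any vertex $u$. These potentials satisfy
\begin{equation}\label{eq:bp}
\Phi_u(y)=\phi_u(y)-\sum_{v\text{ child of }u}\log\int\sqrt{\tfrac{w_{uv}}{2\pi}}\,\exp\Big(-\tfrac{w_{uv}}2(y-z)^2-\Phi_v(z)\Big)dz .
\end{equation}
Fix the root value $x$. We find intervals on which it is enough to tabulate them.

Let $V(z)$ be the negative log-density of the non-root vertices given $x$, up to a constant. It is a quadratic with Hessian eigenvalues in $[1/N,N]$, plus an $N$-Lipschitz convex function. The same is true after fixing some of the coordinates. So at distance $\varsigma$ from a minimizer over the free coordinates, $V$ exceeds its minimum by at least $\varsigma^2/(2N)$ and at most $2N\varsigma+N\varsigma^2$. Thus $-\log\int e^{-V}$ over the free coordinates is within $h=k\Lambda$ of the minimum over them.

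Let $p_v$ be the marginal density of $z_v$, and let $\chi_v(y)=\min_{z_v=y}V-\min V$. It follows that $|\log p_v+\chi_v|\le2h$. It also follows that the conditional density of one coordinate given another is at most $e^{2h}$.

The function $\chi_v$ is convex, and Fact~\ref{fact:opt} evaluates it to error $O(1)$. For a vertex $v$ at depth $j\ge1$, we bisect outwards from a near-minimizer to find an interval $J_v$ with
\[
\{\chi_v\le20hj\}\subseteq J_v\subseteq\{\chi_v\le20hj+h\}.
\]
The relevant sublevel sets of $V$ lie within moderate distance of $x$ in every coordinate. So we evaluate potentials only on $[-R,R]$.

These intervals have two properties. First, $-\log p_v$ equals $\Phi_v$ plus a convex function, by Fact~\ref{fact:lc}(1). So $\gap_{\Phi_v}(J_v)\le20hj+5h$.

Second, Fact~\ref{fact:lc}(3) gives $\Pr[z_v\notin J_v]\le e^{-20hj+4h}$. Suppose the parent $u$ of $v$ is not the root, and let $y\in J_u$. Then $p_u(y)\ge e^{-20h(j-1)-3h}$, and Bayes' rule gives
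\[
\Pr[z_v\notin J_v\mid z_u=y]\le\frac{e^{2h}\,\Pr[z_v\notin J_v]}{p_u(y)}\le e^{-11h}.
\]
Therefore, for $y\in J_u$, or for $y=x$ at the root, restricting the integrals in \eqref{eq:bp} to $J_v$ causes negligible error.

We now tabulate each $\Phi_v$ on $J_v$, from the leaves up, using Lemma~\ref{lem:table} and \eqref{eq:bp}. Each step up the tree multiplies the error by $O(k\Lambda)$. The depth is $O(\lambda^2)$, so the total factor is $e^{O(\lambda^3)}\le N$, and the errors remain negligible. This yields $\Phi_r(x)$.

To sample the tree, proceed from the root down. Draw each $z_v$ from the density proportional to its integrand in \eqref{eq:bp}, restricted to $J_v$. All of this takes time $\poly(k,A,\lambda)$. Fact~\ref{fact:opt} is used fewer than $N$ times, so the failure probability is at most $1/N$.
\end{proof}

\end{document}
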